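# Turing and Super-Turing Power of a Single Neuromaton with Unequal Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A neuromaton is a finite net of binary threshold neurons with integer weights that reads its input sequentially. If every neuron responds after exactly one time unit, the net recognizes a regular language. We give each neuron its own constant real latency, in continuous time and with no lower limit on the length of a pulse. For every one-tape Turing machine we construct one neuromaton that simulates it with constant slowdown for almost all latency vectors in a neighborhood of $(1,\dots,1)$. Another fixed neuromaton recognizes in linear time, for almost all such vectors, a language (depending on the vector) that is not recursively enumerable. We also determine the power of the model exactly. In polynomial time, rational, algebraic and real latencies give the regular languages, P and P/log\*, respectively. With real latencies, exponential time and polynomial switching rate, single neuromata recognize PSPACE/poly, the class of infinite polynomial-size families of synchronous neuromata.

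**Keywords:**
Neuromata, Boolean delay equations, Turing machines with advice, Sturmian words, super-Turing computational power

## 1 Introduction

Neuromata, introduced by Šíma and Wiedermann [14], are finite recurrent nets of binary threshold neurons that receive a word letter by letter. One neuromaton recognizes a regular language. Wiedermann [16] obtained super-Turing power by passing to infinite non-uniform families, with a separate net for each input length. Families of polynomial size recognize exactly PSPACE/poly. The other classical way beyond finite automata keeps the net finite and gives up binary states. In polynomial time, the analog nets of Siegelmann and Sontag [12, 13] recognize P with rational weights and P/poly with real weights.

We ask whether the power of an infinite family can be had in *one finite net of binary neurons*. The proof that a neuromaton is a finite automaton uses the assumption that all neurons work in step. We drop this assumption and let neuron $v$ respond after a constant time $\tau_v$, its *latency*. The weights remain integers, and the input is still read once, at a constant rate. Time is continuous, and pulses of any length are transmitted.

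Our main result is that arbitrarily small differences between the latencies can turn a finite automaton into a universal computer, and that these differences need not be tuned or known. For each one-tape Turing machine there is a neuromaton that simulates it with constant slowdown for all latency vectors near $(1,\dots,1)$ outside a countable union of hyperplanes. The net can also measure a ratio of its own latency differences and use it as advice. Matching upper bounds then give an exact classification by the arithmetic nature of the latencies.

The closest earlier work is of two kinds. Binary systems with real delays were studied as *Boolean delay equations* by Dee and Ghil [4] and by Ghil and Mullhaupt [5]. They showed that rational delays force eventual periodicity, and that with irrational delays the number of switchings per time unit can grow without bound, though only polynomially. In neurocomputing, Maass [8] simulated Turing machines in real time by finite nets of spiking neurons, whose sloping response functions perform analog arithmetic on firing times. Maass and Ruf [9] showed that with rectangular pulses such neurons, which have a refractory period, can no longer simulate Turing machines with polynomial slowdown. We know of no earlier simulation with polynomial slowdown by a finite binary net with constant delays, even exactly tuned ones.

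The proof rests on two ideas. First, unknown latencies cancel exactly if all signals pass through the same neurons equally often, in different orders. Second, two differences that are deliberately left uncancelled generate an irrational rotation, and on its orbits ever longer tapes can be cleared as fast as the input arrives. We also use several known tools:

- time-multiplexing of a net in a delay loop (cf. [1], and [10] for threshold neurons with integer delays);
- planar crossovers [11];
- the two return words of a Sturmian word [15];
- growing computation zones in cellular automata (cf. [6]);
- the extraction of logarithmic advice from a real parameter (cf. [3]).

Section 2 defines the model and the complexity classes. Section 3 contains the simulation, the classification and a comparison with known results. Section 4 discusses their meaning and their limits.

## 2 Preliminaries

A *neuromaton* $\mathcal N$ is a finite directed graph of neurons. Each edge $(v',v)$ has an integer *weight* $w(v',v)$. Each neuron $v$ has an integer *threshold* $h(v)$ and an initial state, which is 0 (*passive*) or 1 (*active*). The *input neuron* and the *terminal neuron* are driven from outside. Let $V$ be the set of the other neurons; one of them is the *output neuron*. A positive integer $p$, which sets the input rate, is part of the description of $\mathcal N$.

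**Definition 2.1** *Let $\tau\in(0,\infty)^V$ and $u=u_1\dots u_n\in\{0,1\}^n$. The computation of $\mathcal N_\tau$ on $u$ consists of the following functions $x_v:\mathbf R\to\{0,1\}$. The input neuron is active exactly on the intervals $[3pi,\ 3pi+(1+u_i)p)$, $i=1,\dots,n$. The terminal neuron is active exactly from time $3p(n+1)$ on. A neuron $v\in V$ is in its initial state for $t<0$, and for $t\ge0$*

$$x_v(t)=1\iff \sum_{v'}w(v',v)\,x_{v'}(t-\tau_v)\ge h(v).\tag{1}$$

*The word is accepted if the output neuron is active at some time $t\ge 3p(n+1)$.*

Induction over intervals of length $\min_v\tau_v$ shows that (1) has a unique solution. For $\tau=(1,\dots,1)$ it is the computation of an ordinary neuromaton on a block-coded input. The code, a short pulse for 0 and a long one for 1, marks the boundaries of the letters. This is needed because the net does not know its own speed exactly.

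**Definition 2.2** *$\mathcal N_\tau$ works in time $T(n)$ if every accepted word of length $n$ is accepted by time $T(n)$. It works at rate $f(n)$ if, on every word of length $n$, at most $f(n)$ changes of state occur in any time interval of length 1.*

Exponential time means time $2^{n^{O(1)}}$. In asymptotic bounds we assume $n\ge2$.

The classes PSPACE/poly and EXP/poly are those of Karp and Lipton [7]. POLY-NA is the class of languages recognized by polynomial-size families of synchronous neuromata; by [16] it equals PSPACE/poly. We also need logarithmic prefix advice (cf. [2]).

**Definition 2.3** *A language is in P/log\* if it is decided by a polynomial-time Turing machine that has access to one fixed infinite binary sequence and, on inputs of length $n$, reads only its first $O(\log n)$ bits.*

Polynomial advice can be put in the same form, by concatenating self-delimiting codes of the advice strings for the lengths $0,1,2,\dots$

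A *track machine* is a deterministic Turing machine with one tape, infinite to the right, that has two tracks. The work track initially holds the input followed by blanks. The read-only track holds an infinite binary word. An ordinary one-tape machine is a track machine that ignores this word.

## 3 The power of a single neuromaton

Our first aim is the following simulation. The neuromaton in it does not depend on the latencies.

**Theorem 3.1** *For every irrational $\gamma\in(0,1)$ there is an infinite binary word $c(\gamma)$, whose first $q$ letters contain $\lfloor q\gamma\rfloor$ or $\lfloor q\gamma\rfloor+1$ ones for every $q$, such that the following holds.*

*For every track machine $\mathcal A$ there are a neuromaton $\mathcal N$, a number $\eta>0$, and two linearly independent linear forms $\alpha,\beta$ in the latencies, positive on the cube $\Omega=(1-\eta,1+\eta)^V$, with these properties. If $\tau\in\Omega$ and $\gamma=\alpha/(\alpha+\beta)$ is irrational, then for every word $u$ of length $n$:*

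*(i) $\mathcal N_\tau$ accepts $u$ if and only if $\mathcal A$ accepts $u$ with $c(\gamma)$ on its read-only track;*

*(ii) if $\mathcal A$ accepts in $T$ steps, then $\mathcal N_\tau$ accepts by time $O(n+T)$;*

*(iii) if the work track never has more than $S$ non-blank cells, then the rate is $O(n^2S)$.*

*The implied constants do not depend on $\tau$.*

We first show that a net with unknown latencies can compute exactly with sets of real numbers. Then we build tapes out of such sets.

Let $\alpha,\beta\in(\frac12,\frac32)$ and $\omega\in(\frac52,\frac72)$ be parameters, and put $E=[0,\omega)$. A *set program* is a finite sequence of instructions acting on a non-empty list of sets. An instruction either deletes an entry or inserts a new entry immediately to the right of an entry $X$. The new entry may be:

- $X$, $X+\alpha$ or $X-\beta$;
- $X\cup Y$, $X\cap Y$, $X\setminus Y$ or $Y\setminus X$, where $Y$ is the right neighbor of $X$;
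- $X\cap \mathit{In}$ or $X\cap \mathit{End}$. Each of these two *reading instructions* occurs once.

The program is executed repeatedly, in *cycles* $k=0,1,2,\dots$, starting from the list $(E,\emptyset,\dots,\emptyset)$. We require that each cycle restores the length of the list and the first entry $E$, and that all sets stay inside $[-5,5]$. The last entry at the end of a cycle is its *result*. In cycle $k$,

$$\mathit{In}=\{\theta: x_{\rm in}(kP+\kappa+\theta)=1\},\qquad \mathit{End}=\{\theta: x_{\rm end}(kP+\kappa'+\theta)=1\}.$$

Here $x_{\rm in}$ and $x_{\rm end}$ are the states of the input and the terminal neuron, and $P,\kappa,\kappa'$ are further parameters.

The restriction to neighboring entries costs nothing. Between $X$ and $Y$ insert $C=X\cap Y$, then $X\setminus C$ and $Y\setminus C$. Delete $C$, unite the two differences and delete them. This leaves $X,\ X\triangle Y,\ Y$. So either of two neighbors can be replaced by their symmetric difference, and three such replacements exchange them. Hence every straight-line computation with the above operations can be written as a set program.

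**Lemma 3.1** *For every set program there are a net, an integer $P_0\ge1000$ and $\eta>0$ such that, for all $\tau\in(1-\eta,1+\eta)^V$, the net executes the program in the following sense. The parameters $\alpha,\beta$ are linearly independent linear forms in $\tau$. The other parameters also depend only on $\tau$, with $|P-P_0|<1$ and $\kappa,\kappa'\in(0,2P)$. The output neuron is active exactly on translates of the results, that of cycle $k$ appearing at time $kP+O(1)$. If every entry is a union of at most $f\ge1$ intervals, the rate is $O(f)$.*

**Proof:** Let the program have $R$ instructions. Let $\ell_r$ be the length of the list after $r$ of them, and put $\ell=\max_r\ell_r$, $N=400\ell$ and $P_0=3NR$.

*Components.* A *gate* is a neuron with threshold 10 and fewer than ten data inputs, of weight $+1$ unless stated otherwise. Its data alone cannot activate it. It is *opened* by a control neuron of weight 9, which in effect lowers its threshold to 1. A *chain* is a gate followed by neurons each of which copies its predecessor. We write $|C|$ for the sum of the latencies in a chain $C$. The net has the following parts.

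1. The *trunk* $H$ is a chain of $N$ neurons. Its gate is called the *hub*. The hub has a second control neuron, of weight 8, which opens it with threshold 2.
2. Chains $U_+,V_+$ have $N+20$ neurons each, and chains $U_-,V_-$ have $N-20$ neurons each. Chains $W_\alpha$ and $W_\beta$ have $2N+41$ and $2N+39$ neurons. The end of the trunk feeds the gates of all six. In addition, the end of $U_\pm$ feeds the gate of $V_\pm$, and the end of $V_\pm$ feeds the gate of $U_\pm$.
3. The ends of these six chains feed the hub, *those of $U_+$ and $U_-$ with weight $-1$.*
4. Two *reading gates* are fed by the input and the terminal neuron, respectively. Both feed the hub.
5. The output neuron is a gate fed by the hub.
6. The *clock* is a chain of $2P_0$ neurons whose gate is fed by the hub. Every control neuron is a disjunction of clock neurons, specified below.
7. A neuron $s_0$ has no inputs and threshold 0. It is copied successively by $s_1,s_2,s_3$. A neuron computing $s_0\wedge\neg s_3$ feeds the hub and the gate of the clock with weight 10.

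All neurons are initially passive. Part 7 produces one pulse, of length $\omega=\tau_{s_1}+\tau_{s_2}+\tau_{s_3}$. Let $t^*+E$ be the interval on which it activates the hub. Put

$$\lambda_\pm=|H|+|U_\pm|+|V_\pm|,\qquad \sigma=\frac{\lambda_++\lambda_-}2,\qquad \delta=\frac{\lambda_+-\lambda_-}2,\qquad P=R\sigma,$$

$$\alpha=|W_\alpha|-|U_+|-|V_+|,\qquad \beta=|U_+|+|V_+|-|W_\beta|.$$

The forms $\alpha$ and $\beta$ are linearly independent. At $\tau=(1,\dots,1)$ we have $\alpha=\beta=1$, $\sigma=3N$, $\delta=40$ and $P=P_0$.

*Routes.* A *packet $X$ at time $t$* is the activity of a neuron on the set $t+X$. Suppose the hub emits $X$ at time $t$, and suppose for now that gates can be opened for individual packets.

The packet can be sent through the trunk and then through $U_+$ and $V_+$ *in either order*. Both orders use the same neurons, so in both cases the packet affects the state of the hub at time exactly $t+\lambda_+$. It arrives with weight $+1$ if $V_+$ comes last and with weight $-1$ if $U_+$ comes last. We call this the *plus route*. The *minus route* through $U_-$ and $V_-$ offers the same choice of sign and takes time $\lambda_-$. Through $W_\alpha$ or $W_\beta$ the packet returns as $X+\alpha$ or $X-\beta$ at time $t+\lambda_+$.

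*Timetable.* In cycle $k$, the $i$-th entry of the list after $r$ instructions will be emitted by the hub at time

$$t^*+kP+r\sigma+m\delta,\qquad\text{where } m=2(i-1)+\ell_0-\ell_r.\tag{2}$$

For $r=R$ this agrees with the value for $r=0$ in cycle $k+1$. The plus route leads from $(r,m)$ to $(r+1,m+1)$, and the minus route to $(r+1,m-1)$.

A deletion raises $m$ by 1 for the entries to its left and lowers it by 1 for those to its right. An insertion does the opposite. So every retained entry is moved to its correct time by one of the two routes, taken with positive sign.

An inserted entry has a value of $m$ that is 1 more than the old value of its left neighbor $X$, and 1 less than the old value of its right neighbor $Y$. Thus $X$ reaches it by the plus route and $Y$ by the minus route, and the two packets are *exactly aligned, whatever the latencies are*. With threshold 1 and suitable signs the hub forms $X\cup Y$, $X\setminus Y$ or $Y\setminus X$. With threshold 2 it forms $X\cap Y$. Copies and shifts use $X$ alone.

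For a reading instruction we send $X$ by the plus route, open the appropriate reading gate and use threshold 2. The resulting constant $\kappa$ or $\kappa'$ is $t^*+r\sigma+m\delta$, taken for the new entry, less the latencies of the hub and the reading gate. At the end of a cycle we open the gate of the clock for the first entry $E$, and the output neuron for the last entry.

*Control.* Measure time in cycle $k$ from $t^*+kP$. The times at which the packets of this cycle are presented to gates, and at which its initial packet $E$ passes the clock neurons, are given by finitely many linear forms in $\tau$. They do not depend on $k$, except that in cycle 0 the clock runs about one unit early. Call the value of such a form at $(1,\dots,1)$ its *nominal* value. Choose $\eta$ so small that all these forms, as well as $\alpha,\beta,\omega,P,\kappa,\kappa'$, differ from their nominal values by less than $\frac12$. Then $\kappa,\kappa'\in(0,2P)$.

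To open a gate at nominal time $s$, include in its control neuron the clock neurons numbered $s-12,\dots,s+12$. Consecutive clock pulses overlap. Hence this opening covers $[s-10,s+10]$ and is contained in $[s-20,s+20]$. The intended packet passes whole, and the ends of the opening leave no trace in it. The same holds for a reading instruction, because with threshold 2 the hub is passive outside the packet $X$.

It remains to check that an open gate sees nothing else. We have $|m|\le2\ell$. During instruction $r+1$, the packets leave the trunk, finish the first chain of a pair, and reach the hub at nominal times within $N/3$ of

$$3Nr+N,\qquad 3Nr+2N,\qquad 3Nr+3N,$$

respectively. These three stages are therefore separated by more than 80 time units from each other and from the stages of other instructions, including those of adjacent cycles. Within one stage, packets presented to the same gate have nominal distance at least 80, unless they are two operands meant to meet in the hub. The activity of a reading gate likewise meets only the intended opening of the hub.

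So the activity we have described satisfies (1) at every neuron. By uniqueness, it is the computation of the net. In unit time each neuron carries parts of $O(1)$ packets and makes $O(1)$ other changes of state, which gives the bound on the rate. □

Next we study the map that the two shifts provide. For $\alpha,\beta>0$ let $I=[-\beta,\alpha)$ and

$$\rho(\theta)=\begin{cases}\theta+\alpha&\text{if }\theta<0,\\ \theta-\beta&\text{if }\theta\ge0.\end{cases}$$

This is the rotation of the circle $I$ by $\alpha$. The *letter* of $\theta$ is 0 in the first case and 1 in the second. If $\theta,\rho\theta,\dots,\rho^{q-1}\theta$ include $e$ points with letter 1, then $\rho^q\theta-\theta=q\alpha-e(\alpha+\beta)$. Therefore

$$|e-q\gamma|<1,\qquad\text{where }\gamma=\alpha/(\alpha+\beta).\tag{3}$$

The *return word* of a point in a subinterval is the sequence of letters on its orbit, from the point itself up to but excluding its first return to the subinterval. The following lemma is a form of a classical property of Sturmian words (cf. [15]).

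**Lemma 3.2** *Let $\gamma$ be irrational. There are non-empty half-open intervals $[0,\alpha)=I_0\supset I_1\supset\cdots$ and words $A_j,B_j$ of lengths $a_j<b_j$ such that:*

*(i) $I_j$ splits into two intervals $J_j$ and $J'_j$, on which the return word is $A_j$ and $B_j$, respectively. The first-return map $\rho_j$ exchanges these intervals, and the ratio of their lengths is irrational;*

*(ii) $I_{j+1}=\rho_j(J_j)\cap J'_j$;*

*(iii) $A_j$ is a prefix of $B_j$, $B_j$ is a prefix of $A_{j+1}$, $b_j\le2a_j$, and $a_{j+1}\ge2a_j$.*

**Proof:** Consider the rotation by $\pm g$ of a circle of length $mg+e$, where $m\ge1$ is an integer, $0<e<g$ and $e/g$ is irrational. Take an arc of length $g$ and identify it with $[0,g)$.

Under rotation by $+g$, a point $x\ge e$ of the arc first returns after $m$ steps, at $x-e$. A point $x<e$ returns after $m+1$ steps, at $x+g-e$. Under rotation by $-g$, a point $x<g-e$ returns after $m$ steps, at $x+e$. The other points return after $m+1$ steps, at $x+e-g$. In both cases the return map exchanges two intervals with an irrational ratio of lengths.

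Applied to $\rho$ and $I_0$, this gives (i) with $A_0=10^{m-1}$ and $B_0=10^m$.

Now suppose (i) holds for $j$, and let $g$ be the smaller of the lengths of $J_j$ and $J'_j$. Then $\rho_j$ is a rotation of the circle $I_j$ by $\pm g$, with $m\ge2$. The intervals $\rho_j(J_j)$ and $J'_j$ lie at the same end of $I_j$. So their intersection $I_{j+1}$ is the shorter of them, and it has length $g$. The observation above gives (i) for $j+1$, with

$$(A_{j+1},B_{j+1})=\begin{cases}(B_jA_j^{m-1},\ B_jA_j^{m})&\text{if }I_{j+1}=J'_j,\\[2pt] (B_j^{m-1}A_j,\ B_j^{m}A_j)&\text{if }I_{j+1}=\rho_j(J_j).\end{cases}$$

Statement (iii) follows from these formulas by induction. □

We define $c(\gamma)$ as the infinite word having every $A_j$ as a prefix. It depends only on $\gamma$, and by (3) its prefixes contain the number of ones stated in Theorem 3.1.

**Proof of Theorem 3.1:** We describe a set program and apply Lemma 3.1, with $p=10P_0$.

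*Set programs run cellular automata.* Consider a cellular automaton on $\mathbf Z$ with a local rule of radius $d$. Each cell starts in one of two states, according to a letter given to it. In each round every cell is also supplied with two *sample bits*, which the rule may consult along with the states.

For $\theta\in I$, give cell $z$ the letter of $\rho^z\theta$. Call $\psi=\rho^{z+dk}\theta$ its *phase* after $k$ rounds. Let its samples in round $k+1$ be $x_{\rm in}(kP+\kappa+\psi)$ and $x_{\rm end}(kP+\kappa'+\psi)$. Replacing $\theta$ by $\rho\theta$ only shifts the cells, so the state of a cell after $k$ rounds depends only on its phase. Let $Z_q\subseteq I$ be the set of phases with state $q$.

A set program can maintain the sets $Z_q$ at one round per cycle. It computes

$$[0,\alpha)=E\setminus(E+\alpha),\qquad[-\beta,0)=(E-\beta)\setminus E,$$

and hence it can compute $I$, and $\rho(X)$ for any available $X\subseteq I$. At the start of a cycle it assigns the points of $I\setminus\bigcup_qZ_q$ to the two initial states, according to their letters. This has an effect only in cycle 0. It then uses $I\cap\mathit{In}$ and $I\cap\mathit{End}$ to split each $Z_q$ by the values of the samples. Each new state set is a union, prescribed by the local rule, of intersections

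$$\bigcap_{i=-d}^{d}\rho^{\,d-i}(Y_i),$$

where the $Y_i$ are parts of this split. Only non-negative powers of $\rho$ occur. Thus the program runs the automaton for all $\theta$ at once. Its result is the union of the $Z_q$ over the states $q$ that we declare accepting.

*The automaton.* No cell is distinguished, so we start many copies of a Turing machine and gradually remove them to make room for the others. Every cell keeps its letter, which serves as the read-only track, and has an initially blank work symbol. Initially every cell with letter 1 holds a *marker*, a *head* and a *fence*, and its marker emits one *signal* in each direction. A round consists of five *ticks* followed by one *head step*.

- A signal moves one cell per tick until it reaches a marker, which absorbs it.
- A marker waits until it has absorbed a signal from each side. If the signal from the left came strictly first, the marker emits two new signals and waits again. Otherwise it turns into an *eraser*.
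- In each tick an eraser blanks the work symbol of its cell and removes any head or fence there. If it has removed a fence, it vanishes. Otherwise it moves one cell to the right.
- In a head step, each head that does not share its cell with an eraser performs one step of a machine $\mathcal A'$, specified below. It may use the samples of its cell, and it never moves left of its starting cell. When it moves right from the cell of its fence, it takes the fence along.

A round is a local rule of bounded radius. A cell state is accepting if it contains a head in the accepting state.

*The markers.* Fix $\theta$ and put $M_j=\{z:\rho^z\theta\in I_j\}$. The rotation is irrational, so $M_j$ is unbounded in both directions. Its gaps are $a_j$ and $b_j$. Let $t_0=0$ and $t_{j+1}=t_j+b_j$.

We claim that at tick $t_j$ the markers occupy exactly $M_j$, all of them emit signals, and no older signals exist. This holds for $j=0$. Assume it for $j$. A marker then receives its two signals after times equal to its left and right gaps. So by tick $t_{j+1}$ all these signals have been absorbed and every marker has decided. A marker survives exactly when its left gap is $a_j$ and its right gap is $b_j$. By Lemma 3.2(ii) this means that it lies in $M_{j+1}$. Every survivor receives its second signal at tick $t_{j+1}$ exactly. This proves the claim.

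Lemma 3.2(iii) also gives

$$t_{j+1}\le2(a_0+\dots+a_j)<4a_j.\tag{4}$$

*The copies do not disturb each other.* Let *epoch* $j$ end just before head step number $a_j$. It begins when epoch $j-1$ ends, or at the start for $j=0$. We show by induction that only copies started in $M_j$ exist in epoch $j$, and that all other copies have disappeared without a trace. This is true for $j=0$.

In epoch $j$ every head has made fewer than $a_j$ steps. So the head, the fence and the non-blank cells of the copy started at $z\in M_j$ lie in $[z,z+a_j)$. So does its eraser, if it has one: the head cannot pass to the left of the eraser, and the eraser stops at the fence. These segments are pairwise disjoint.

If $z\notin M_{j+1}$, the eraser of this copy appears by tick $t_{j+1}$ and removes the whole copy within $a_j$ further ticks. By (4) it finishes before tick $5a_j$, which is the last tick of the epoch. This completes the induction.

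The letters in each segment $[z,z+a_j)$ spell $A_j$, because $A_j$ is a prefix of $B_j$. Hence every head, until its eraser stops it, performs an undisturbed computation of $\mathcal A'$ with read-only track $c(\gamma)$. Moreover, for every $k$ some head performs the first $k$ head steps: take a head started in $M_j$ with $t_j>5k$.

*The input.* Successive input samples seen by a head are taken at times that differ by $P$ up to an error less than 3. This is within one per cent of $P_0$. The first sample precedes the first input pulse.

A pulse of length $p$ therefore produces between 9 and 11 consecutive ones, and a pulse of length $2p$ produces at least 19. Each pause produces at least 9 zeros. Since $|\kappa-\kappa'|<2P$, the head sees the end of the last pulse before it sees the terminal neuron active.

The machine $\mathcal A'$ marks its first cell, decodes the pulses in its finite control, and writes the letters on its tape. When it sees the terminal neuron active, it returns to the first cell and runs $\mathcal A$. After $\mathcal A$ halts, it stays in place. All heads that get this far have written the same word $u$.

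So no head accepts unless $\mathcal A$ does. If $\mathcal A$ accepts in $T$ steps, some head accepts within $O(n+T)$ rounds, after the terminal neuron has become active. This proves (i) and (ii).

*The rate.* After $K=O(n)$ rounds all samples are constant. Before that, the head started at $z$ can use only the samples of the cells $z,\dots,z+K$. Each of these $O(n^2)$ samples is a function of $\psi=\rho^z\theta$ with $O(1)$ discontinuities, since every power of $\rho$ is a rotation. So $I$ splits into $O(n^2)$ intervals of values of $\psi$ on which all these samples are constant.

Consider a tick in $[t_{j+1},t_{j+2})$, or take $j=0$ for a tick before $t_1$. Since $t_{i+1}+a_i\le t_{i+2}$ for every $i$, all objects then present belong to copies started in $M_j$. Here an *object* is a marker, signal, eraser, head, fence or non-blank symbol. Each copy has $O(S)$ objects.

The objects of the copy started at $z$, with their states and their positions relative to $z$, are determined by its samples and by the two gaps at $z$ in $M_j$ and, if $z\in M_{j+1}$, in $M_{j+1}$. By Lemma 3.2(i), the gaps add only $O(1)$ cut points for $\psi$. For each of the resulting $O(n^2)$ intervals, the phases of a given object form a rotated copy of that interval. The letters contribute $O(1)$ further cut points.

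Hence every $Z_q$ is a union of $O(n^2S)$ intervals. So is every other entry of the list, as it arises from these sets by a bounded number of instructions. Lemma 3.1 gives (iii). □

Since $\alpha$ and $\beta$ are linearly independent, each value of $\gamma$ confines $\tau$ to a hyperplane. Excluding countably many values of $\gamma$ therefore excludes a set of measure zero.

**Corollary 3.1** *(i) For every recursively enumerable language $L$ there is a neuromaton that recognizes $L$ for almost all $\tau$ in a neighborhood of $(1,\dots,1)$. If $L\in\mathrm P$, it can be chosen to work in polynomial time.*

*(ii) There is a neuromaton that, for almost all $\tau$ in a neighborhood of $(1,\dots,1)$, recognizes in linear time a language $L_\tau$ that is not recursively enumerable.*

**Proof:** For (i), use a machine that ignores its read-only track. For (ii), let $\mathcal A$ accept $u$ when letter number $|u|+1$ of this track is 1. The language determines $c(\gamma)$, and hence $\gamma$. So it is recursively enumerable for only countably many $\gamma$. □

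We now determine the power of the model exactly.

**Theorem 3.2** *The languages recognized by single neuromata with positive latencies are exactly the following.*

| | Latencies | Resources | Languages |
|---|---|---|---|
| (a) | rational | polynomial or unbounded time | regular |
| (b) | algebraic | polynomial time | P |
| (c) | algebraic | unbounded time | recursively enumerable |
| (d) | real | polynomial time | P/log\* |
| (e) | real | exponential time and polynomial rate | PSPACE/poly |
| (f) | real | exponential time | EXP/poly |
| (g) | real | unbounded time | all |

*In (d)–(g) one and the same neuromaton serves for all languages. Only the latency of one neuron depends on the language, and all other latencies equal 1.*

**Proof:** We begin with the upper bounds. Fix $\mathcal N$ and $\tau$. A neuron $v\in V$ can change its state at time $t>0$ only if some predecessor changed its state at time $t-\tau_v$. Hence every switching time up to $T+\max_v\tau_v$ has the form

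$$k_0+\sum_{v\in V}k_v\tau_v\tag{5}$$

with non-negative integer coefficients of size $O(T)$. There are $T^{O(1)}$ such times (cf. [4, 5]).

A Turing machine can follow the computation up to time $T$ by keeping the current states and a list of scheduled switchings, with their times stored as coefficient vectors. It starts with the switchings at time 0 and those of the input and terminal neurons. It repeatedly carries out all the earliest switchings together. Whenever this changes the outcome of the threshold test of a neuron $v$, it schedules a switching of $v$ a time $\tau_v$ later. At rate $f$ the list has $O(n+f)$ entries.

The only information about $\tau$ that this needs is the sign of $k\cdot(1,\tau)$ for integer vectors $k$ with $\|k\|_\infty\le K$, where $K=O(T)$. For these $k$ consider the constraints

$$k\cdot y\ge1\ \text{ if } k\cdot(1,\tau)>0,\qquad k\cdot y=0\ \text{ if }k\cdot(1,\tau)=0.$$

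A large multiple of $(1,\tau)$ satisfies them. They include $y_i\ge1$ for all $i$, so their polyhedron has a vertex. The dimension is fixed. By Cramer's rule, a positive multiple of the vertex is an integer vector $y^{(K)}$ with entries $K^{O(1)}$. It has $O(\log K)$ bits and gives all the required signs.

As the advice sequence, concatenate self-delimiting codes of $y^{(K)}$ for $K=2^{2^i}$, $i=0,1,\dots$ Its first $O(\log T)$ bits suffice to simulate the net up to time $T$. The simulation takes time polynomial in $n+T$ and space polynomial in $n+f+\log T$. This proves the upper bounds in (d), (e) and (f).

For algebraic latencies the signs can be computed in polynomial time by arithmetic in a fixed number field. This gives the upper bounds in (b) and (c).

For rational latencies all times (5) are multiples of a fixed fraction. The history of the net over the last $\max_v\tau_v$ time units then takes finitely many values at the letter boundaries. Each letter updates this value, and the final value determines acceptance. So the language is regular.

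We turn to the lower bounds. Row (a) follows from the simulation of finite automata by synchronous nets (cf. [14]), since a finite automaton can decode the input pulses.

In the net of Theorem 3.1, give one neuron of $W_\alpha$ the latency $1+\varepsilon$, with $0<\varepsilon<\eta$, and all other neurons the latency 1. Then $\gamma=(1+\varepsilon)/(2+\varepsilon)$. An irrational algebraic $\varepsilon$ gives (b) and (c).

As $\varepsilon$ varies, $\gamma$ takes all values slightly greater than $\frac12$. We code an infinite binary sequence by such a number, written in decimal as $0.500\dots0$ followed by the digit 1 for each bit 0 and the digit 2 for each bit 1. The initial block of zeros is long enough to ensure $\varepsilon<\eta$. After bits number $1,2,4,8,\dots$ we insert a further digit 0. The expansion is not eventually periodic, so $\gamma$ is irrational.

The number of ones among the first $10^m$ letters of $c(\gamma)$ is $\lfloor10^m\gamma\rfloor$ or $\lfloor10^m\gamma\rfloor+1$. No digit of $\gamma$ is 9, so this number shows the first $m-1$ digits of $\gamma$ correctly. A track machine can obtain it by carrying two counters along the tape. By trying $m=1,2,\dots$ it finds the $i$-th bit of the sequence in time $2^{O(i)}$, with $O(i)$ additional non-blank cells.

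Let $\mathcal A$ be a universal machine that regards the sequence as a self-delimiting program followed by its advice. It runs the program on the input and computes the bits on demand.

- For a language in P/log\*, it needs $O(\log n)$ bits and works in polynomial time.
- For a language in EXP/poly, it needs polynomially many bits and works in exponential time.
- For a language in PSPACE/poly, it also has only polynomially many non-blank cells.
- For an arbitrary language, the advice is its characteristic sequence.

Theorem 3.1, applied to this one machine, gives (d)–(g). □

Row (e) and the theorem of [16] let us replace all polynomial-size families by one net.

**Corollary 3.2** *There is a neuromaton $\mathcal N$ such that the following are equivalent for every language $L$:*

- *$L\in$ POLY-NA;*
- *for some $\tau$, $\mathcal N_\tau$ recognizes $L$ in exponential time and at polynomial rate.*

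The families in [16] may also use exponential time, so the switching rate here takes the place of their size. In polynomial time, the sequence regular, P, P/log\* for rational, algebraic and real latencies corresponds to the sequence regular, P, P/poly for analog nets with integer, rational and real weights [12, 13]. The last terms differ because in time $T$ an analog net can extract a number of bits proportional to $T$ from a weight, while latencies yield only $O(\log T)$ bits.

## 4 Conclusions

The restriction of a finite binary threshold net to regular languages depends on the commensurability of its latencies. We have built nets that are finite automata at every rational latency vector and are universal, or super-Turing, at almost every latency vector near $(1,\dots,1)$. Thus the non-uniformity that [16] places in an infinite family can reside in the timing of one finite net. Turing computations need no tuning, whereas our construction of a *prescribed* language beyond the recursively enumerable ones sets the ratio $\gamma$ exactly.

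These results concern an idealized model, in which latencies stay constant and arbitrarily short pulses are transmitted and observed. Some growth of the rate is unavoidable. By (5), after $n$ letters a net working at rate $f$ has only $n^{O(f)}$ possible recent histories. Recognizing palindromes of length $2n$ needs $2^n$ of them, and hence rate $\Omega(n/\log n)$.

One may also attach an independent delay to every edge. The upper bounds then hold with the same proof. If neurons may compute arbitrary Boolean functions, as in Boolean delay equations, Theorem 3.1 holds as well. In that case each pair $U_\pm,V_\pm$ is always traversed in the same order, and the hub forms the set differences itself. For threshold neurons our way of changing a sign uses the same neurons but different edges. Whether Theorem 3.1 holds for threshold neurons with independent delays on all edges remains open.
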